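# The Constant 2 in the Max-Flow Min-Multicut Ratio for Node Cuts Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg bounded the max-flow min-cut ratio for concurrent flow by $2\mathcal H(n)$, where $\mathcal H(n)$ is the $n$th harmonic sum, and proposed extending his cut packings to other cut problems. We show that for multicuts in undirected graphs with node capacities the constant 2 cannot be improved. The worst ratio of minimum multicut to maximum total flow is $(2+o(1))\ln n$ on $n$ nodes, and $(2+o(1))\ln k$ for $k$ commodities. The upper bound is standard; the matching example is new. The same graph carries a concurrent flow instance in which every node cut around a set holding at most an $n^{-\epsilon}$ fraction of the capacity has sparsity at least $(2-\epsilon)\ln n$ times the throughput.

## 1 Introduction

In a multicommodity flow problem the minimum cut can exceed the maximum flow by a logarithmic factor. This holds for concurrent flow, where the relevant cut is the sparsest cut [2, 10, 11]. It also holds for maximum total flow, where the relevant cut is a *multicut*, which separates every source from its sink [8]. Expanders show that the order $\log n$ is correct in both cases. Logarithmic bounds persist when the capacities are on the nodes [4, 5].

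Garg [7] took up the leading constant. By packing cuts grown from random seeds he obtained the bound $2\mathcal H(n)$ for concurrent flow with edge capacities. He suggested applying the approach to other cut problems and to directed graphs, and his manuscript ends with the heading of an unwritten section on node cuts. For node multicuts, the rounding of Călinescu, Karloff and Rabani [3] gives the same bound $2\mathcal H(n)$. We know of no earlier lower bound that matches the leading constant in any of these problems.

In this paper we match it for node multicuts. Our example has three further consequences.

- For node-capacitated concurrent flow, a cut packing that uses only sets with at most an $n^{-\epsilon}$ fraction of the capacity cannot guarantee a ratio below $(2-\epsilon)\ln n$.
- For multicuts in directed graphs with symmetric commodities [9], the worst ratio is at least $(4-o(1))\ln n$.
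- The constant in the padding bound $4\mathcal H(n)t/\Delta$ for random partitions of $n$-point metrics is optimal.

We do not determine the constant for edge capacities, or for sparsest cuts with no restriction on their size.

The usual lower bound argues that the components left by a multicut are small, that small sets expand, and that the neighbourhoods of the components are disjoint (compare the lower bound for sparse partitions in [6]). On a random expander this falls short in three ways.

1. Balls fill the graph at a radius equal to the source-sink distance, while the upper bound uses only half that radius.
2. A deleted node borders two components, so each component may be enlarged by only half a step.
3. Expansion by a factor $\theta$ forces the deletion of only a $1-1/\theta$ fraction, which is less than $\ln\theta$.

We avoid the first loss with the moment curve, as in Wenger's graphs [14]; a similar gain underlies Alon's triangle-free pseudorandom graphs [1]. We avoid the second by applying an eigenvalue bound like Tanner's [13] repeatedly, along a tree of partitions built from Hadamard codes. Sets of typical nodes then expand at twice the rate that balls can sustain. We avoid the third by taking a high power of a subdivided graph. The analysis of the power combines the double counting of the local LYM inequality with conditioning on coordinates, as in parallel repetition [12].

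Section 2 fixes notation. Section 3 recalls the upper bound and states the main theorem, which Section 4 proves. Section 5 treats directed graphs and random partitions, and Section 6 treats concurrent flow.

## 2 Notation and Preliminaries

An instance consists of an undirected graph $G=(V,E)$, capacities $\mathbf c:V\to\mathbf R^+$, and $k$ source-sink pairs, called commodities. We write $\mathbf c(S)=\sum_{v\in S}\mathbf c(v)$. The flow paths containing a node $v$, including those that start or end there, may carry at most $\mathbf c(v)$ in total. Let $f^*$ be the maximum total flow.

A *multicut* is a set of nodes that meets every source-sink path of every commodity. It may contain terminals. If one prefers to forbid this, attaching pendant terminals of infinite capacity at most doubles the number of nodes.

By linear programming duality there are lengths $l:V\to\mathbf R^+$ such that $\sum_v\mathbf c(v)l(v)=f^*$ and every source-sink path has length at least 1.

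## 3 Packing Multicuts

To bound the ratio by $2\mathcal H(\min(n,k))$, it suffices to find a random multicut that contains each node $v$ with probability at most $2\mathcal H(\min(n,k))\,l(v)$. For completeness we give the argument of [3] in its node form.

Let $d(w,v)$ be the least length of a path from $w$ to $v$, not counting $l(v)$. Order the distinct sources at random and choose $R$ uniformly in $[0,1/2)$. The first source $w$ with $d(w,v)\le R$, if there is one, *owns* $v$. Delete $v$ if its owner $w$ satisfies $R<d(w,v)+l(v)$.

If a surviving node is owned by $w$, then $d(w,v)\le R$ for each of its neighbours $v$. Hence its surviving neighbours are also owned by $w$. Every source has an owner. So the two ends of a surviving source-sink path would be joined through their common owner by a walk of length at most $2R<1$. This is impossible, and the deleted nodes form a multicut.

The $j$th nearest source deletes $v$ only if it precedes the $j-1$ nearer ones and $R$ falls in a given interval of length $l(v)$. This has probability at most $2l(v)/j$. Summing over $j$ gives the bound.

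**Theorem 3.1** *For every $\epsilon>0$ and all sufficiently large $n$, there is a node-capacitated instance with at most $n$ nodes, at most $n$ commodities and $f^*>0$, in which every multicut has capacity at least $(2-\epsilon)\ln n\cdot f^*$.*

Thus the worst ratio is $(2+o(1))\ln n$ in terms of nodes and $(2+o(1))\ln k$ in terms of commodities.

## 4 Proof of Theorem 3.1

We choose first a large integer $r\ge\max(2,1/\epsilon)$, then a large prime $q$, and finally a large integer $m$. Put
$$b=2^r,\qquad s=rb,\qquad z=14rs,\qquad g=rz,\qquad N=g+z,\qquad K=q^{3s}.$$

### A family of partitions

A *slot* is a pair $(j,a)$ with $1\le j\le r$ and $a\in\{0,1\}^r$. There are $s$ slots, and the $b$ slots with first entry $j$ form *block* $j$. Let
$$U=\mathbf F_q^N\times\mathbf F_q^s .$$
A point $(v,t)\in U$ consists of a vector $v$ and a value $t_e$ for each slot $e$. Let $\gamma(t)=(1,t,\dots,t^{N-1})$. We define two operations on a point.

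- To *turn* slot $e$ is to replace $t_e$ by any value.
- To *slide* slot $e$ is to add any multiple of $\gamma(t_e)$ to $v$.

A binary string $\sigma$ of length at most $r$ permits one operation on each slot $(j,a)$ with $j\le|\sigma|$. It permits sliding if $\sigma_j+\sum_{i<j}a_i\sigma_i$ is odd, and turning otherwise. The *$\sigma$-class* of a point is the set of points reachable from it by permitted operations.

The $\sigma$-classes partition $U$, and each has at most $q^s$ points. Extending $\sigma$ coarsens the partition. The strings $\sigma0$ and $\sigma1$ permit opposite operations on every slot of block $|\sigma|+1$. We reserve the letter $\omega$ for strings of length $r$.

Let $Z\subset\mathbf F_q^N$ consist of the $q^z$ vectors whose first $g$ entries vanish. It acts on $U$ by translating $v$.

**Lemma 4.1** *Let $u_0,\dots,u_\ell$ be points such that each pair $u_{i-1},u_i$ lies in a common $\omega^i$-class, for some string $\omega^i$. If $u_\ell=u_0+\zeta$ with $0\ne\zeta\in Z$, then*
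$$\ell\ \ge\ h:=\frac{4(g-s)}{(r+1)b}.$$

**Proof:** Suppose $\omega$ and $\omega'$ first differ at position $j$. They permit the same operations on earlier blocks and opposite operations on block $j$. On a later block the difference of the two parities is a nonconstant affine function of $a$, so they disagree on exactly half of the slots. They therefore disagree on at most $(r+1)b/2$ slots.

For each slot, consider the maximal runs of consecutive steps in which sliding is permitted. The value of the slot is constant during a run. The number of runs is at most one plus half the number of times its permitted operation changes. Summing over the slots, $\zeta$ is a combination of at most $s+\ell(r+1)b/4$ vectors $\gamma(t)$.

By the Vandermonde determinant, a combination of at most $g$ such vectors whose first $g$ entries vanish is zero. Hence $s+\ell(r+1)b/4>g$. ■

Put
$$\lambda=(N/q)^{b/2},\qquad \tau=\frac{(4\lambda)^{-r}}{1+\log_2|U|}.$$
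Note that $\ln\tau=(s/2-o(1))\ln q$ as $q\to\infty$.

**Lemma 4.2** *For every $F\subseteq U$ with $|F|\le|U|/K$ there are functions $\psi_\omega:U\to\mathbf R^+$, one for each $\omega$, such that*

1. *the average of $\psi_\omega$ on each $\omega$-class is at most 1;*
2. *for each $u\in F$, the geometric mean of $\psi_\omega(u)$ over all $\omega$ is at least $\tau$.*

We may assume $F\neq\emptyset$. Let $\rho_\sigma(u)$ be the fraction of the $\sigma$-class of $u$ that lies in $F$, and let $\mu=|F|/|U|$. Norms and inner products refer to the uniform probability measure on $U$.

**Claim 4.1** *If $|\sigma|<r$ then $\langle\sqrt{\rho_{\sigma0}},\sqrt{\rho_{\sigma1}}\rangle\le2\lambda\mu$.*

**Proof:** Write $\phi_i=\sqrt{\rho_{\sigma i}}$, so that $\|\phi_i\|^2=\mu$. Let $Q_i$ average over the operations that $\sigma i$ permits on block $|\sigma|+1$. This is an orthogonal projection, and $Q_i\phi_i=\phi_i$.

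Decompose $L^2(U)$ according to the characters of $v$, indexed by $\xi\in\mathbf F_q^N$. Each part is a copy of $L^2(\mathbf F_q)^{\otimes s}$ and is preserved by $Q_0$ and $Q_1$. Averaging over the turns of slot $e$ projects the factor belonging to $e$ onto the constants. Averaging over its slides multiplies that factor by the indicator of $\{t:\xi\cdot\gamma(t)=0\}$.

For $\xi\ne0$ this set has fewer than $N$ elements. The product of the two operators, in either order, then has norm at most $\sqrt{N/q}$. Taking the tensor product over the block, $Q_0Q_1$ has norm at most $\lambda$ on all parts with $\xi\neq0$.

Let $\Pi$ be the projection onto the part $\xi=0$, which averages over $v$. The support of $\phi_i$ has at most $q^s|F|\le q^{N-s}$ points. Cauchy–Schwarz for each fixed $t$ gives $\|\Pi\phi_i\|^2\le q^{-s}\mu$. Hence
$$\langle\phi_0,\phi_1\rangle=\langle\phi_0,Q_0Q_1\phi_1\rangle\le(q^{-s}+\lambda)\mu\le2\lambda\mu.\qquad■$$

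**Proof of Lemma 4.2:** Where $\rho_\sigma>0$, let $R_\sigma=\sqrt{\rho_{\sigma0}\rho_{\sigma1}}/\rho_\sigma$. This function is constant on $\sigma$-classes. Its average over $F$ is therefore $\mu^{-1}\langle\sqrt{\rho_{\sigma0}},\sqrt{\rho_{\sigma1}}\rangle\le2\lambda$.

On $F$ we have $\rho_\emptyset=1$. Telescoping and the inequality of arithmetic and geometric means give
$$\Big(\prod_\omega\rho_\omega^{\,2^{-r}}\Big)^{1/r}=\prod_{|\sigma|<r}R_\sigma^{\,2^{-|\sigma|}/r}\le\sum_{|\sigma|<r}\frac{2^{-|\sigma|}}{r}R_\sigma .$$
The right side has average at most $2\lambda$ on $F$, so it is at most $4\lambda$ on at least half of $F$.

Take the functions equal to $1/\rho_\omega$ on $F$ and to 0 elsewhere. They satisfy property 1, and their geometric mean is at least $(4\lambda)^{-r}$ on that half. Repeat the construction with the remaining points in place of $F$. No point remains after at most $1+\log_2|U|$ rounds. Let $\psi_\omega$ be the sum of the functions obtained for $\omega$, divided by $1+\log_2|U|$. ■

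### The graph

Put
$$L=\lceil\ln^2q\rceil,\qquad\eta=\frac1{5(N+s+1)},\qquad p=\frac{\eta}{2^rL},\qquad M=q^{N+s+1}.$$

We first build a graph $\Gamma$ with vertex set $W\supset U$. For each $\omega$, add one vertex for each $\omega$-class, and join it to every point of the class by a separate path of $L$ edges. The *layer* $W_{\omega,j}$, for $1\le j\le L$, consists of the vertices at distance $j$ from $U$ along these paths. Thus $W_{\omega,L}$ is the set of $\omega$-classes. We also write $W_{\omega,0}=U$, but do not call $U$ a layer.

Every slot can be turned under some $\omega$ and slid under another, and the vectors $\gamma(t)$ span $\mathbf F_q^N$. So $\Gamma$ is connected. By Lemma 4.1, the points $u$ and $u+\zeta$ are at distance at least $2Lh$ in $\Gamma$ whenever $0\neq\zeta\in Z$.

Define a probability measure $\pi$ on $W$. It gives $U$ the mass $p_0=1-\eta$, spread uniformly. It gives $W_{\omega,j}$ the mass $p_j=p$, distributed as the $j$th vertex on the $\omega$-path of a uniform point of $U$. For large $q$, every vertex has mass at least $1/M$.

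The graph $G$ has node set $V=W^m$ and capacities $\mathbf c(x)=\prod_i\pi(x_i)$, so $\mathbf c(V)=1$. Let
$$\operatorname{dist}(x,x')=\sum_i\operatorname{dist}_\Gamma(x_i,x_i').$$
Distinct nodes are adjacent in $G$ if $\operatorname{dist}(x,x')\le2$. For $A\subseteq V$, let $A^+$ be the set of nodes $x$ with $\operatorname{dist}(x,A)\le1$.

A node is *regular* if each layer contains between $pm/2$ and $2pm$ of its coordinates. A regular node has at most $2\eta m$ coordinates outside $U$. By the law of large numbers, the regular nodes have capacity $1-o(1)$ as $m\to\infty$.

Put $\theta=(\tau\eta^2/24)^{1/L}$, which exceeds 1 for large $q$.

**Lemma 4.3** *For large $m$, every set $A$ of regular nodes with $\mathbf c(A)\le K^{-2m}$ satisfies $\mathbf c(A^+)\ge\theta\,\mathbf c(A)$.*

The plan is to freeze most coordinates, use them to predict the others, and move a coordinate that was predicted well.

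Assume $A\neq\emptyset$, and let $X$ be drawn from $A$ with probability proportional to capacity. Let $I\subseteq\{1,\dots,m\}$ be the set of coordinates allowed to move. For $x\in A$ and any index $i$, let $\nu_i$ be the law of $X_i$ given that $X_j=x_j$ for all $j<i$ with $j\notin I$. Put
$$F_i=\{u\in U:\nu_i(u)\ge K/|U|\},$$
so that $|F_i|\le|U|/K$. Call $i$ a *hit* if $x_i\in F_i$.

**Claim 4.2** *Fix $x\in A$, and put each index in $I$ independently with probability $\eta$. With probability $1-O(1/m)$, uniformly in $x$ and $A$, the set $I$ contains at least $\eta^2m/2$ hits, and each layer contains $x_i$ for at least $\eta pm/4$ indices $i\in I$.*

**Proof:** By the chain rule, $\prod_{i\notin I}\nu_i(x_i)$ is the probability that $X$ agrees with $x$ outside $I$. This is at least $\mathbf c(x)/\mathbf c(A)$. Hence
$$\prod_{i\notin I}\frac{\nu_i(x_i)}{\pi(x_i)}\ge M^{-|I|}K^{2m}.$$
Every factor is at most $M$. If $x_i\in U$ and $i$ is not a hit, the factor is at most $2K$. So if there are $J$ hits in all,
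$$M^{|I|+J+2\eta m}\ge(K/2)^m\ge q^m=M^{5\eta m}.$$
Thus $J\ge\eta m$ whenever $|I|\le2\eta m$.

Whether $i$ is a hit depends only on $I\cap\{1,\dots,i-1\}$. The number of hits in $I$, minus $\eta J$, is therefore a sum of martingale differences and has variance at most $m$. Apply Chebyshev's inequality to this sum, to $|I|$, and to the binomial count for each layer, whose mean is at least $\eta pm/2$. ■

Fix once and for all a choice of functions in Lemma 4.2 for every admissible $F$. For $i\in I$, let $w_{i,\omega}=1+\psi_\omega$ on $U$, using the functions for $F_i$. Extend $w_{i,\omega}$ along the $\omega$-paths by copying its value up to layer $L-1$. On $W_{\omega,L}$ let it be the average over the class. Then $1\le w_{i,\omega}\le1+q^s$ throughout, and $w_{i,\omega}\le2$ on $W_{\omega,L}$.

These weights depend on $x$ only through its coordinates outside $I$. We use the same weights for every node that agrees with $x$ there. Define
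$$P_{\omega,j}(x)=\frac1{p_j}\sum_{i\in I:\ x_i\in W_{\omega,j}}w_{i,\omega}(x_i),\qquad B=\frac{1+q^s}{p}.$$

**Claim 4.3** *For every $I$, every $\omega$ and every $1\le j\le L$,*
$$\mathbf c(A^+)\ge\sum_{x\in A}\mathbf c(x)\,\frac{P_{\omega,j-1}(x)}{P_{\omega,j}(x)+B}.$$

**Proof:** We argue separately for each setting of the coordinates outside $I$ that occurs in $A$, so the functions $w_{i,\omega}$ are fixed.

A *move* is a pair $(x,i)$ with $i\in I$ and $x_i\in W_{\omega,j-1}$, where $x$ need not lie in $A$. It leads to the node $x'$ obtained by advancing $x_i$ to $W_{\omega,j}$. Give the move the mass $\mathbf c(x)w_{i,\omega}(x_i)/p_{j-1}$.

The moves out of $x$ have total mass $\mathbf c(x)P_{\omega,j-1}(x)$. The moves into $x'$ have total mass $\mathbf c(x')P_{\omega,j}(x')$. For $j<L$ this holds because the weight is copied, and for $j=L$ because it is averaged over the class.

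Now divide the mass of each move by $P_{\omega,j}(x')$. The moves out of $A$ end in $A^+$, so their divided masses sum to at most $\mathbf c(A^+)$. Since $P_{\omega,j}(x')\le P_{\omega,j}(x)+B$, the claim follows. ■

**Proof of Lemma 4.3:** Suppose $x$ and $I$ satisfy the conclusion of Claim 4.2. For $j\ge1$ and large $m$ we have $P_{\omega,j}(x)\ge\eta m/4\ge LB$. Regularity gives $P_{\omega,L}(x)\le4m$. Hence
$$\prod_{j=1}^L\frac{P_{\omega,j-1}(x)}{P_{\omega,j}(x)+B}\ge\Big(1+\frac1L\Big)^{-L}\frac{P_{\omega,0}(x)}{P_{\omega,L}(x)}\ge\frac{P_{\omega,0}(x)}{11m}.$$

By Hölder's inequality, a geometric mean of sums is at least the sum of the geometric means. So each hit in $I$ contributes at least $\tau$ to the geometric mean of $P_{\omega,0}(x)$ over $\omega$. That mean is therefore at least $\tau\eta^2m/2$.

It follows that the $2^rL$ ratios in Claim 4.3 have geometric mean, and hence arithmetic mean, at least $(\tau\eta^2/22)^{1/L}$. Averaging Claim 4.3 over $\omega$, $j$ and the random set $I$ gives
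$$\mathbf c(A^+)\ge(1-O(1/m))\,(\tau\eta^2/22)^{1/L}\,\mathbf c(A)\ge\theta\,\mathbf c(A).\qquad■$$

### The commodities

Call $x$ and $x'$ *related* if $x_i'\in x_i+Z$ whenever $x_i\in U$, and $x_i'=x_i$ otherwise. This equivalence relation preserves capacity and regularity.

Create a commodity for each pair of related regular nodes that differ in at least $(1-1/r)m$ coordinates. Such pairs exist because $2\eta\le1/(2r)$. Since $G$ is connected, $f^*>0$. There are at most $(|W||Z|)^m$ commodities.

Every source-sink path in $G$ has at least
$$D=(1-1/r)\,mLh$$
edges. The total capacity is 1, so $f^*\le1/D$. Put $\kappa=(1-\theta^{-2})/2$, and note that $\kappa<1-1/\theta$.

**Claim 4.4** *For large $m$, every multicut $Y$ has $\mathbf c(Y)\ge\kappa$.*

**Proof:** Let $A$ be the set of regular nodes in one component of $G-Y$. An equivalence class of regular nodes has at least $|Z|^{(1-2\eta)m}$ members. Any two of its members in $A$ differ in fewer than $(1-1/r)m$ coordinates. So $A$ contains at most $2^m|Z|^{(1-1/r)m}$ of them, and
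$$\mathbf c(A)\le2^m|Z|^{-m/(2r)}=2^mq^{-7sm}\le K^{-2m}.$$
Thus Lemma 4.3 applies to $A$.

The sets $A^+$ of different components are disjoint, since a common node would give an edge between the components. Summing over the components, $1\ge\theta\,(1-o(1)-\mathbf c(Y))$. ■

The ratio of minimum multicut to maximum flow is therefore at least $D\kappa$. It remains to evaluate this quantity.

As $q\to\infty$ with $r$ fixed, $L\ln\theta=(s/2-o(1))\ln q$ and $\ln\theta\to0$. Hence $L\kappa=(s/2-o(1))\ln q$. Also $\ln(|W||Z|)=(g+2z+s+o(1))\ln q$. Thus
$$\frac{D\kappa}{m\ln(|W||Z|)}\ \longrightarrow\ 2\cdot\frac{r-1}{r+1}\cdot\frac{g-s}{g+2z+s}.$$
The left side does not depend on $m$, and the right side tends to 2 as $r\to\infty$.

Fix $r$ and $q$ so that the left side exceeds $2-\epsilon/4$. Given $n$, take $m=\lfloor\ln n/\ln(|W||Z|)\rfloor$. The instance has at most $n$ nodes and at most $n$ commodities, and for large $n$
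$$D\kappa\ge(2-\epsilon/3)\ln n.\tag{1}$$
This proves Theorem 3.1.

## 5 Directed Graphs and Random Partitions

In a directed graph with symmetric commodities, a unit of flow is a round trip through the two terminals, and each traversal of an arc uses capacity. A multicut is a set of arcs that meets every such round trip.

Split each node $x$ of $G$ into an arc $x_{\rm in}\to x_{\rm out}$ of capacity $\mathbf c(x)$. Replace each edge $xx'$ by the arcs $x_{\rm out}\to x'_{\rm in}$ and $x'_{\rm out}\to x_{\rm in}$, of infinite capacity. Use the in-copies as terminals.

A multicut of finite capacity corresponds to a multicut of $G$, so its capacity is at least $\kappa$. A round trip traverses arcs of finite capacity at least $2D$ times, so the flow is at most $1/(2D)$. Applying (1) with $\lfloor n/2\rfloor$ in place of $n$ gives the following.

**Corollary 5.1** *For symmetric commodities in directed graphs on $n$ vertices, the worst ratio of minimum multicut to maximum total flow is at least $(4-o(1))\ln n$.*

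The procedure of [3] partitions any $n$-point metric at random into parts of diameter at most $\Delta$. With the radius uniform in $[0,\Delta/2]$, it splits each closed ball of radius $t$ with probability at most $4\mathcal H(n)t/\Delta$.

Give the edges of $G$ unit length and add their midpoints. Degrees in $G$ are at most $(m|W|)^2$, so for large $m$ there are still at most $(|W||Z|)^m\le n$ points. Take $t=1/2$ and $\Delta=D-1$.

Two adjacent nodes whose balls are not split lie in the same part. Hence in any partition of diameter at most $\Delta$, the nodes whose balls are split form a multicut. By Claim 4.4, every random partition of this diameter splits some ball with probability at least $\kappa=2\kappa(D-1)\,t/\Delta$. Now apply (1).

**Corollary 5.2** *There are metrics on at most $n$ points, and values $t,\Delta>0$, for which every random partition into parts of diameter at most $\Delta$ splits some ball of radius $t$ with probability at least $(4-o(1))(t/\Delta)\ln n$.*

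## 6 Sparsest Node Cuts

We return to concurrent flow. Each commodity now has a demand, and $f$ is the largest fraction of all demands that can be routed simultaneously.

The node cut $\nabla(S)$ is the set of nodes outside $S$ with a neighbour in $S$. It *separates* a commodity that has exactly one terminal in $S$, or has a terminal in $\nabla(S)$. Its *sparsity* is its capacity divided by the demand it separates, and is infinite if that demand is zero.

We keep the graph $G$. Call a node *central* if each layer contains between $3pm/4$ and $3pm/2$ of its coordinates. Fix a nonzero $\zeta\in Z$. For each central $x$, create a commodity of demand $\mathbf c(x)$ whose sink is obtained by adding $\zeta$ to every coordinate of $x$ that lies in $U$.

The total demand is $1-o(1)$, and source-sink paths have at least $D$ edges. Hence
$$f\le(1+o(1))/D.\tag{2}$$

**Lemma 6.1** *If $\mathbf c(S)\le K^{-3m}$, then $\nabla(S)$ has sparsity at least $(1-o(1))\kappa$, uniformly in $S$ as $m\to\infty$.*

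**Proof:** Let $C=\mathbf c(\nabla(S))$. We first show that
$$\mathbf c(S)\le2mMC.\tag{3}$$
Draw $X$ and $X'$ independently according to $\mathbf c$, and change $X$ into $X'$ one coordinate at a time. Each intermediate node has law $\mathbf c$. With probability at least $\mathbf c(S)/2$, some step leaves $S$.

If step $i$ does so, the copy of $\Gamma$ obtained by varying coordinate $i$ meets $\nabla(S)$, because $\Gamma$ is connected. Such a copy has at most $M$ times the capacity of any one of its nodes. So step $i$ leaves $S$ with probability at most $MC$, which gives (3).

Let $S_j$ consist of the nodes of $S$ within $j$ edges of a central node, and let $T=\lfloor pm/8\rfloor$. An edge changes the number of coordinates in a layer by at most 2. Hence $S_j$ and $S_j^+$ contain only regular nodes for $j<T$.

For such $j$ we have $\mathbf c(S_j^{++})\ge\theta^2\mathbf c(S_j)$. Indeed, if $\mathbf c(S_j^+)\le K^{-2m}$, this is Lemma 4.3 applied twice. Otherwise already $\mathbf c(S_j^+)>K^m\mathbf c(S_j)$.

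Since $S_j^{++}\subseteq S_{j+1}\cup\nabla(S)$, it follows that
$$\mathbf c(S_{j+1})-\frac C{\theta^2-1}\ \ge\ \theta^2\Big(\mathbf c(S_j)-\frac C{\theta^2-1}\Big).$$
Iterating and using (3),
$$\mathbf c(S_0)\le\frac C{\theta^2-1}+2mM\theta^{-2T}C=(1+o(1))\frac C{\theta^2-1}.$$

Only central nodes are terminals, and a node $x$ is a terminal for demand at most $2\mathbf c(x)$. The separated demand is therefore at most $2(\mathbf c(S_0)+C)\le(1+o(1))\,C/\kappa$. ■

We have $n\ge q^{Nm}$ and $\epsilon N\ge9s$, so $n^{-\epsilon}\le K^{-3m}$. Combining Lemma 6.1 with (1) and (2) proves the following.

**Theorem 6.2** *For every $\epsilon>0$ and all sufficiently large $n$, there is a node-capacitated concurrent flow instance with at most $n$ nodes, at most $n$ commodities and $f>0$, in which every cut $\nabla(S)$ with $\mathbf c(S)\le n^{-\epsilon}\mathbf c(V)$ has sparsity at least $(2-\epsilon)\ln n\cdot f$.*

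To express this in terms of cut packings, let $l$ be optimal dual lengths for this instance. Suppose values $y(S)\ge0$ satisfy $\sum_{S:v\in\nabla(S)}y(S)\le l(v)$ for every node $v$. Suppose also that the cuts separating each commodity have total value at least $\beta$ times the $l$-distance between its terminals. Averaging, as in [7], gives a set with $y(S)>0$ whose cut has sparsity at most $f/\beta$. Hence any such packing with $1/\beta<(2-\epsilon)\ln n$ must use a set holding more than an $n^{-\epsilon}$ fraction of the capacity.

The size restriction cannot be removed from Lemma 6.1. For $u\in U$, the cut around $\{x:x_1=u\}$ has sparsity about $\eta/L$, which is far below $\kappa$.
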